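# Estimation of high-dimensional graphical models for skew data with unknown location, scale and skewing function

Claude

*Autonomous unpublished manuscript*

We study recovery of the conditional independence graph of a $p$-variate generalized skew normal distribution. The existing consistency theorem needs known location and scale, and $p^5/n\to0$. We remove these requirements, assuming known bounds on the eigenvalues of the latent correlation matrix. Let $s$ be the number of non-zero shape parameters and $\kappa$ the weakest edge outside the clique they generate. Let $m$ and $\theta$ be the length and the smallest non-zero entry of a normalized shape vector. Our estimator examines $p^{O(L)}$ projections and otherwise solves lasso problems. For every skewing function, it recovers the graph from a sample of order
$$\left(\frac1{\kappa^{2}}+\frac1{m^{6}\theta^{2}}+\frac{s^4}{L^{3}m^{8}}\right)\log p .$$
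Under the skewness condition of the existing theorem, this is of order $\kappa^{-2}\log p$ and the running time is polynomial. With an unrestricted search the third term disappears, and the other two are minimax optimal when $s\ge2$ and $2\theta\le m\le m_0$, for a small constant $m_0$. If also $2s\theta^2\le m^2$ and $s\le p^{1/2-\zeta}$, the third term is matched by a lower bound for polynomial tests of degree of order $L\log p$. With known location, the optimal order in the minimax range above is $(\kappa^{-2}+\theta^{-2})\log p$.

**Keywords** – skew normal distribution, graph recovery, projection pursuit, minimax rate, low-degree polynomials

## 1 | INTRODUCTION

An undirected graphical model describes a random vector $\mathbf Y=(Y_1,\dots,Y_p)^\top$ by joining two variables when they remain dependent given all the others (Lauritzen, 1996). For Gaussian data the edges are the non-zero entries of the precision matrix. A sparse graph can then be learned from a sample that is logarithmic in $p$ (Meinshausen and Bühlmann, 2006), and similar results hold for Gaussian copulas (Liu et al., 2009).

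Less is known when skewness itself creates edges. Capitanio et al. (2003) described the graphs of extended skew normal vectors, and Sheng et al. (2023) developed a penalized likelihood estimator for the parametric skew normal family. Zareifard et al. (2016) and Di Luzio and Morelli (2025) work with skewed families in which a precision matrix alone determines the graph.

Nghiem et al. (2022) considered the semiparametric generalized multivariate skew normal distribution $\mathrm{GMSN}(\xi,\Sigma,\alpha,G)$, with density
$$f(y)=2\phi_p(y;\xi,\Sigma)\,G\{\alpha^\top D^{-1}(y-\xi)\}.\tag{1}$$
Here $\phi_p$ is the normal density, $D=\mathrm{diag}(\Sigma)^{1/2}$, and $G$ is an unknown distribution function with $G(x)+G(-x)=1$. Write $\tilde\Sigma=D^{-1}\Sigma D^{-1}$, $\Omega=\tilde\Sigma^{-1}$ and $S=\{j:\alpha_j\ne0\}$. Their Theorem 1 identifies the edge set as
$$\mathcal E=\{(j,k):j\ne k,\ \omega_{jk}\ne0\text{ or } j,k\in S\}.\tag{2}$$
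We take (2) as the target and assume no smoothness of $G$.

The main theorem of Nghiem et al. (2022), their Theorem 6, states that a nodewise estimator recovers $\mathcal E$ under four main requirements: $\xi$ and $D$ are known, the eigenvalues of $\tilde\Sigma$ are bounded away from zero and infinity, every $j\in S$ has a nonlinear conditional mean of fixed strength, and $p^5/n\to0$. They list unknown location and high dimension as open problems.

In this paper we treat both problems. Under their eigenvalue and nonlinearity conditions, a polynomial-time estimator recovers $\mathcal E$ from order $\kappa^{-2}\log p$ observations with $\xi$, $D$ and $G$ unknown, where $\kappa$ is the weakest edge not contained in $S$. This order is already necessary for Gaussian data (Wang et al., 2010). Our main theorem also lets the skewness tend to zero and the size of $S$ diverge. It gives a sample size with three terms, and we match each by a lower bound in a stated range of parameters. Two of these bounds hold for all estimators, and the third holds for low-degree polynomials.

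Several ingredients come from earlier work. Skewness and kurtosis are classical projection indices (Huber, 1985). Regressing a function of one projection on all the variables is the basic step of FastICA (Hyvärinen and Oja, 1997) and of non-Gaussian component analysis (Blanchard et al., 2006). A limited search over sparse directions, with an accompanying low-degree bound, was developed for sparse matrix and tensor PCA by Ding et al. (2019) and Choo and d'Orsi (2021). Our variable selection routine is that of Zhang (2013).

The exponent 8 also has a precedent. Hallin and Ley (2014) showed that $n^{1/8}$ is the slowest rate for the skewness parameter in smooth univariate parametric families. Here the exponent comes from an exact cumulant identity that holds for every $G$. The remaining work is to handle an unknown covariance matrix and regression errors that depend on the predictors, without losing any factor of $s$ or $\log p$.

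Section 2 gives the properties of the GMSN distribution that we use, and Section 3 defines the estimator. Section 4 contains the upper and lower bounds. Section 5 treats known location, and Section 6 concludes. Proofs are in the Appendix.

We write $H_2(x)=x^2-1$, $H_3(x)=x^3-3x$, $H_4(x)=x^4-6x^2+3$, and so on, for the Hermite polynomials, and $\phi$ for the standard normal density. For a vector $v$ and an index set $B$, the vector $v_B$ agrees with $v$ on $B$ and is zero elsewhere. The coordinate vectors are $\iota_1,\dots,\iota_p$, and $\|\cdot\|$ is the Euclidean norm.

## 2 | PROJECTIONS OF THE GENERALIZED MULTIVARIATE SKEW NORMAL DISTRIBUTION

Let $\mathbf Z=D^{-1}(\mathbf Y-\xi)$. The length of $\alpha$ can be absorbed into $G$, so we measure skewness through
$$\nu=\Omega\,\mathrm E(\mathbf Z),\qquad \mu=(\nu^\top\tilde\Sigma\nu)^{1/2}.$$
When $S\neq\emptyset$, put $T=\alpha^\top\mathbf Z/(\alpha^\top\tilde\Sigma\alpha)^{1/2}$. Let $W$ be $T$ standardized to mean zero and variance one, and let $\gamma_3=\mathrm EW^3$ and $\gamma_4=\mathrm EW^4-3$. For $u\ne0$, let $W_u$ be the standardized version of $u^\top\mathbf Y$, and let $\rho(u)=\mathrm E(W_uW)$. Finally, let $\Gamma=\mathrm{Cov}(\mathbf Y)$.

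**Theorem 1** *Suppose $S\ne\emptyset$.*

**(a)** *We have $\mu=\mathrm ET\in(0,\sqrt{2/\pi}\,]$ and $\nu=\mu\alpha/(\alpha^\top\tilde\Sigma\alpha)^{1/2}$. With $\sigma=(1-\mu^2)^{1/2}$ and $b=D^{-1}\nu/(\mu\sigma)$,*
$$W=b^\top(\mathbf Y-\mathrm E\mathbf Y),\qquad \mathbf Y-\mathrm E\mathbf Y=\Gamma b\,W+\mathbf U,\tag{3}$$
*where $\mathbf U$ is a centred Gaussian vector independent of $W$.*

**(b)** *For every skewing function,*
$$4\mu\sigma^3\gamma_3+\sigma^4\gamma_4=2\mu^4,\qquad\text{and hence}\qquad\gamma:=\max(|\gamma_3|,|\gamma_4|)\ge\tfrac23\mu^4.\tag{4}$$

**(c)** *For $r\in\{3,4\}$ and $u\ne0$,*
$$\mathrm EH_r(W_u)=\gamma_r\rho(u)^r,\qquad \Gamma^{-1}\mathrm{Cov}\{\mathbf Y,H_{r-1}(W_u)\}=\gamma_r\rho(u)^{r-1}b.\tag{5}$$

Part (a) is the familiar canonical form; see Azzalini and Capitanio (1999) for the skew normal case. Part (b) says that skewness and excess kurtosis cannot both vanish. By part (c), the population regression of $H_{r-1}(W_u)$ on $\mathbf Y$ has support exactly $S$ whenever $\gamma_r\rho(u)\neq0$. This regression does not involve $\xi$, so the location never has to be estimated.

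When $S=\emptyset$ we set $b$, $W$, $\rho$, $\gamma_3$ and $\gamma_4$ to zero. Then (3) and (5) remain true.

## 3 | PROJECTION AND REGRESSION FOR GRAPHICAL MODEL ESTIMATION

We observe $n$ independent copies of $\mathbf Y$, with $p\ge2$. The estimator takes an eigenvalue bound $M\ge2$, an error probability $\delta\in(0,1/2]$ and an integer search budget $L\ge1$. Divide the data into batches $0,1,\dots,6$ of size $n_0=\lfloor n/7\rfloor$, and put
$$\ell=\log(p/\delta),\qquad\varepsilon=(\ell/n_0)^{1/2},\qquad\lambda=A\varepsilon,\qquad h=48M\lambda,$$
where $A$ is a constant depending only on $M$. Let $\hat D$ be the diagonal matrix of sample standard deviations in batch 0. In the other batches we work with $\mathbf X=\hat D^{-1}\mathbf Y$. The method uses two routines.

*Projection routine.* The input is a direction $u$, an integer level $k\ge1$ and a pair of batches. Standardize $u^\top\mathbf X$ by its sample mean and standard deviation in the first batch. Clip the result at $\pm(\varepsilon\sqrt k)^{-1/4}$, and call it $\hat W_u$. For $r=3,4$, let $\hat\gamma_r(u)$ be the average of $H_r(\hat W_u)$ over the second batch.

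*Selection routine.* The input is one batch of observations of a response $R$ and of the predictors $X_j$, $j\in\mathcal I$. Start from $B_0=\emptyset$. For $i=1,\dots,\lceil\log_2p\rceil$, let $\hat\beta^{(i)}$ minimize
$$\min_{\beta_0}\frac1{2n_0}\sum_{\text{batch}}(R-\beta_0-\beta^\top\mathbf X)^2+\lambda\sum_{j\notin B_{i-1}}|\beta_j|\tag{6}$$
over $\beta$ supported in $\mathcal I$, and set $B_i=\{j:|\hat\beta^{(i)}_j|>h\}$. The routine returns the lasso estimate $\hat\beta^{(1)}$ and the last set, denoted $\hat B$.

*Step 1: Finding a non-Gaussian direction*

Consider all $u\in\mathbb Z^p$ with $1\le\|u\|_1\le\min(L,\lambda^{-2})$. Apply the projection routine to each, on batches 1 and 2, at level $k=\|u\|_1$. Let $u_1$ maximize
$$\max\{|\hat\gamma_3(u)|,|\hat\gamma_4(u)|\}-\lambda\|u\|_1^{1/2}.$$
For $L=1$ this picks the variable with the largest absolute estimated skewness or excess kurtosis.

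*Step 2: Estimating $S$*

We run two rounds. Round 1 uses the direction $u_1$ and batches 3 and 4. Round 2 uses the direction $u_2$ defined below and batches 5 and 6.

In each round, apply the projection routine at level 1 and choose $r\in\{3,4\}$ to maximize $|\hat\gamma_r(u)|$. Then apply the selection routine on the second batch of the pair, with response $H_{r-1}(\hat W_u)$ and all $p$ predictors.

The direction $u_2$ is the lasso estimate from round 1, and $\hat S$ is the set selected in round 2. If $u_2=0$, we skip round 2 and put $\hat S=\emptyset$.

*Step 3: Neighborhood selection*

For each $j\notin\hat S$, apply the selection routine on batch 1 with response $X_j$ and the other variables as predictors. Call the selected set $\hat{\mathcal N}_j$.

**Algorithm 1** Estimating the GMSN graph with unknown $\xi$, $D$ and $G$

1. Rescale the variables and compute $u_1$ by Step 1.
2. Compute $u_2$ and $\hat S$ by Step 2.
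3. Compute $\hat{\mathcal N}_j$ for $j\notin\hat S$ by Step 3.
4. Return the graph $\hat{\mathcal E}_L$ that joins all pairs in $\hat S$ and joins each $j\notin\hat S$ to $\hat{\mathcal N}_j$.

The search examines at most $2(2p)^L$ projections, and the rest consists of $O(p\log p)$ weighted lasso problems. The running time is therefore polynomial for fixed $L$.

## 4 | THEORETICAL ANALYSES

Let $\kappa,\theta,m\in(0,1]$ and let $s\ge1$ be an integer. We write $\mathcal P(\kappa,\theta,m,s)$ for the class of distributions (1) that satisfy the following conditions.

**Condition 1** The eigenvalues of $\tilde\Sigma$ lie in $[1/M,M]$.

**Condition 2** If $j\notin S$, $k\ne j$ and $\omega_{jk}\ne0$, then $|\omega_{jk}|\ge\kappa$.

**Condition 3** Either $S=\emptyset$, or else $|S|\le s$, $\mu\ge m$ and $|\nu_j|\ge\theta$ for all $j\in S$.

The parameters $\xi$ and $D$ are unrestricted, and $G$ enters only through Condition 3. Entries of $\Omega$ inside $S\times S$ may be arbitrarily small. We need no incoherence condition. We also need no separate degree bound, because the conditions imply
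$$\deg(j)\le M^2/\kappa^2\quad(j\notin S),\qquad|S|\,\theta^2\le\|\nu\|^2\le M\mu^2.\tag{7}$$

### 4.1 | Error bound for each regression

In Step 2 the regression error is nearly uncorrelated with the predictors, but it is not independent of them. The next result covers this case and the regressions of Step 3.

**Theorem 2** *Let $\mathbf X$ be a GMSN vector, possibly Gaussian, whose covariance matrix has eigenvalues in $[1/(6M),6M]$. Put $\tilde{\mathbf X}=\mathbf X-\mathrm E\mathbf X$. Suppose that*
$$R=\mathrm ER+\beta^\top\tilde{\mathbf X}+e,\qquad e=V-\mathrm EV+w^\top\tilde{\mathbf X},$$
*where $\beta$ has support $B\subseteq\mathcal I$, and $V$ is a function of one linear form $u^\top\mathbf X$ and of a random variable independent of $\mathbf X$. Suppose also that, for a constant $C_1$,*
$$\|w\|\le C_1,\qquad|V|\le C_1\varepsilon^{-3/4},\qquad\mathrm EV^4\le C_1,$$
*and that $|\mathrm E(e\,v^\top\tilde{\mathbf X})|\le C_1\varepsilon\|v\|$ for all $v$ supported in $\mathcal I$.*

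*There are $A_0,c_1>0$, depending only on $M$ and $C_1$, such that if $A\ge A_0$ and $\max(|B|,1)\,\varepsilon^2\le c_1$, then with probability at least $1-\exp(-4\ell)$:*

**(a)** $\|\hat\beta^{(1)}-\beta\|\le h|B|^{1/2}$;

**(b)** *$\hat B=B$, provided that $|\beta_j|\ge3h$ for all $j\in B$.*

The sample size required here is linear in $|B|$. The proof achieves this by using the rotational symmetry of the Gaussian part of (3).

### 4.2 | Graphical model estimation

The following is our main result.

**Theorem 3** *There are constants $A$ and $C_*$, depending only on $M$, such that if*
$$n\ge C_*\left(\frac1{\kappa^2}+\frac1{m^6\theta^2}+\frac{s^4}{L^3m^8}\right)\log\frac p\delta,\tag{8}$$
*then $P(\hat{\mathcal E}_L=\mathcal E\text{ and }\hat S=S)\ge1-\delta$ for every distribution in $\mathcal P(\kappa,\theta,m,s)$. If $L\ge|S|$, the third term in (8) can be omitted.*

The estimator does not use $\kappa$, $\theta$, $m$ or $s$. In particular, the single estimator with $L=p$ attains the two-term bound for all values of these parameters.

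To compare Theorem 3 with earlier work, define
$$g_j=\mathrm E\{(\Omega\mathbf Z)_j/\omega_{jj}\mid\mathbf Z_{-j}\},$$
where $\mathbf Z_{-j}$ omits the $j$th coordinate. This is the nonlinear term of $\mathrm E(Z_j\mid\mathbf Z_{-j})$ in Nghiem et al. (2022). Their Condition 4 requires $\mathrm{Var}(g_j)\ge\tau^2$ for all $j\in S$, with a fixed $\tau>0$.

**Corollary 4** *Assume Conditions 1 and 2, and that $\mathrm{Var}(g_j)\ge\tau^2$ for all $j\in S$. Then $|\nu_j|\ge\tau^3/\sqrt3$ for $j\in S$, and $|S|\le3M/\tau^6$. The polynomial-time estimator $\hat{\mathcal E}_1$ equals $\mathcal E$ with probability at least $1-\delta$ whenever*
$$n\ge C(M,\tau)\,\kappa^{-2}\log(p/\delta).$$

For fixed $\kappa$, the requirement $p^5/n\to0$ thus becomes $(\log p)/n\to0$, and the location and scale need not be known. The earlier theorem states no lower bound on the non-zero $\omega_{jk}$. One is implicit, however, because its threshold for squared coefficients is of larger order than $p^3/n$. Corollary 4 needs $\kappa^2$ only of order $(\log p)/n$.

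The corollary also shows that the earlier conditions force $|S|$ to be bounded. Theorem 3 has no such restriction. For example, take $m$ and $\kappa$ fixed and $\theta^2$ of order $1/s$. Then order $s\log p$ observations suffice with $L=s$, and order $s^4\log p$ suffice with $L=1$.

### 4.3 | Lower bounds

In the remaining theorems, $m_0$ and $c_2$ are small positive absolute constants.

**Theorem 5** *Let $p\ge17$, $s\ge2$, $\kappa\le1/2$ and $2\theta\le m\le m_0$. If*
$$n\le c_2\left(\frac1{\kappa^2}+\frac1{m^6\theta^2}\right)\log p,$$
*then every estimator $\hat{\mathcal E}$ has $P(\hat{\mathcal E}\ne\mathcal E)\ge1/2$ for some distribution in $\mathcal P(\kappa,\theta,m,s)$.*

Theorems 3 and 5 determine the minimax sample size in this range, up to a factor depending on $M$.

The third term of (8) is the cost of a limited search. Let $Q$ be the law of $n$ observations from $N_p(0,I)$, whose graph is empty. A successful graph estimator must distinguish $Q$ from distributions whose graph is a clique.

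**Theorem 6** *Let $0<\zeta<1/2$, $2\le s\le p^{1/2-\zeta}$ and $2s\theta^2\le m^2\le m_0^2$. There is a prior on $\mathcal P(\kappa,\theta,m,s)$, under which the graph is always a clique on $s$ vertices, with the following property. Let $\bar P$ be the resulting law of the sample. If*
$$n\le c_2\zeta\,\frac{s^4}{L^3m^8}\log p,$$
*then every polynomial $f$ in the $np$ data entries, of degree at most $(\zeta/2)L\log p$, satisfies*
$$(\mathrm E_{\bar P}f-\mathrm E_Qf)^2\le2p^{-\zeta}\,\mathrm{Var}_Q(f).$$

Polynomials of degree $L\log p$ are a common proxy for algorithms with running time $p^{O(L)}$ (Kunisky et al., 2019). Theorem 6 is therefore evidence that the third term cannot be reduced within the same budget. It is not a lower bound for all algorithms.

## 5 | ESTIMATION WHEN THE LOCATION IS KNOWN

If $\xi$ is known, one regression can replace Steps 1 and 2. For each observation in batch 2, draw an independent uniform sign $R$ and form $\mathbf X^*=R\,\hat D^{-1}(\mathbf Y-\xi)$. Let $\hat S$ be the set selected with response $R$ and predictors $\mathbf X^*$, and then continue with Step 3.

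The vector $\mathbf X^*$ is exactly Gaussian, and $R$ follows a binary single-index model given $\mathbf X^*$. Least squares recovers the index direction in such a model, as observed by Brillinger (1982).

**Theorem 7** **(a)** *For suitable $A$ and $C_*$ depending only on $M$, this polynomial-time estimator recovers $\mathcal E$ with probability at least $1-\delta$ throughout $\mathcal P(\kappa,\theta,m,s)$, provided that $n\ge C_*(\kappa^{-2}+\theta^{-2})\log(p/\delta)$.*

**(b)** *In the parameter range of Theorem 5, suppose $n\le c_2(\kappa^{-2}+\theta^{-2})\log p$. Then every estimator fails with probability at least $1/2$ for some member of the class with $\xi=0$ and $D=I$.*

In this range, an unknown location therefore multiplies the skewness term of the minimax sample size by exactly the order $m^{-6}$.

## 6 | CONCLUDING REMARKS

With bounded eigenvalues and skewness of fixed strength, the GMSN graph can be learned at the Gaussian rate in polynomial time, without knowing the location, scale or skewing function. Weak skewness is more costly. The distributions in our lower bounds for unknown location have the same moments as $N_p(0,I)$ up to order three, yet their graph contains a clique. Methods based only on the covariance matrix cannot recover such edges.

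Our results are theoretical. The constants are not optimized, and we have not studied the estimator numerically. We have also not determined the best polynomial-time sample size when $s$ is of order $\sqrt p$ or larger, or the minimax rate as $m$ approaches its largest value $\sqrt{2/\pi}$.

## REFERENCES

A. Azzalini and A. Capitanio. Statistical applications of the multivariate skew normal distribution. *Journal of the Royal Statistical Society, Series B*, 61:579–602, 1999.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, pages 1–58. Cambridge University Press, 1997.

G. Blanchard, M. Kawanabe, M. Sugiyama, V. Spokoiny, and K.-R. Müller. In search of non-Gaussian components of a high-dimensional distribution. *Journal of Machine Learning Research*, 7:247–282, 2006.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

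D. R. Brillinger. A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*, pages 97–114. Wadsworth, 1982.

A. Capitanio, A. Azzalini, and E. Stanghellini. Graphical models for skew-normal variates. *Scandinavian Journal of Statistics*, 30:129–144, 2003.

D. Choo and T. d'Orsi. The complexity of sparse tensor PCA. arXiv:2106.06308, 2021.

G. Di Luzio and G. Morelli. Robust semiparametric graphical models with skew-elliptical distributions. arXiv:2501.08033, 2025.

I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *IEEE Symposium on Foundations of Computer Science*, 2017.

Y. Ding, D. Kunisky, A. S. Wein, and A. S. Bandeira. Subexponential-time algorithms for sparse PCA. arXiv:1907.11635, 2019.

M. Hallin and C. Ley. Skew-symmetric distributions and Fisher information: The double sin of the skew-normal. *Bernoulli*, 20:1432–1453, 2014.

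P. J. Huber. Projection pursuit. *The Annals of Statistics*, 13:435–475, 1985.

A. Hyvärinen and E. Oja. A fast fixed-point algorithm for independent component analysis. *Neural Computation*, 9:1483–1492, 1997.

D. Kunisky, A. S. Wein, and A. S. Bandeira. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

S. L. Lauritzen. *Graphical Models*. Clarendon Press, 1996.

H. Liu, J. Lafferty, and L. Wasserman. The nonparanormal: Semiparametric estimation of high dimensional undirected graphs. *Journal of Machine Learning Research*, 10:2295–2328, 2009.

C. Mao and A. S. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.

N. Meinshausen and P. Bühlmann. High-dimensional graphs and variable selection with the lasso. *The Annals of Statistics*, 34:1436–1462, 2006.

L. H. Nghiem, F. K. C. Hui, S. Müller, and A. H. Welsh. Estimation of graphical models for skew continuous data. *Scandinavian Journal of Statistics*, 49, 2022.

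T. Sheng, B. Li, and E. Solea. On skewed Gaussian graphical models. *Journal of Multivariate Analysis*, 194, 2023.

W. Wang, M. J. Wainwright, and K. Ramchandran. Information-theoretic bounds on model selection for Gaussian Markov random fields. In *IEEE International Symposium on Information Theory*, 2010.

H. Zareifard, H. Rue, M. J. Khaledi, and F. Lindgren. A skew Gaussian decomposable graphical model. *Journal of Multivariate Analysis*, 145:58–72, 2016.

T. Zhang. Multi-stage convex relaxation for feature selection. *Bernoulli*, 19:2277–2293, 2013.

## 7 | APPENDIX: PROOFS

The letters $c$ and $C$ denote positive constants that may change between lines. In the upper bounds they depend only on $M$, and in Section 7.2 also on $C_1$. In the lower bounds they are absolute. A bar over a random variable denotes its average over one batch.

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). If $\mathrm E|\chi|^i\le i!\,v\,a^{i-2}/2$ for all integers $i\ge2$, then with probability at least $1-2\exp(-y)$,
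$$|\bar\chi-\mathrm E\chi|\le(2vy/n_0)^{1/2}+ay/n_0.\tag{9}$$

### 7.1 | Proof of Theorem 1

**(a)** Let $a=(\alpha^\top\tilde\Sigma\alpha)^{1/2}$. Under $N_p(0,\tilde\Sigma)$, the variable $T$ is standard normal and independent of $\mathbf U_0=\mathbf Z-\tilde\Sigma\alpha T/a$. The law of $\mathbf Z$ has density $2G(aT)$ with respect to this normal law. Hence $\mathbf U_0$ keeps its centred Gaussian law and its independence of $T$, while $T$ has density $2\phi(x)G(ax)$.

Since $G(x)+G(-x)=1$, every even function of $\mathbf Z$ has the same law as in the normal case. In particular, $|T|$ is half-normal. Also,
$$\mathrm ET=2\int_0^\infty x\phi(x)\{2G(ax)-1\}\,dx\in(0,\sqrt{2/\pi}\,].$$
From $\mathrm E\mathbf Z=\tilde\Sigma\alpha\,\mathrm ET/a$ we get $\nu=\alpha\,\mathrm ET/a$ and $\mu=\mathrm ET$. Thus $W=(T-\mu)/\sigma=b^\top(\mathbf Y-\mathrm E\mathbf Y)$.

Finally, $\mathbf Y-\mathrm E\mathbf Y$ is a fixed vector times $W$, plus $D\mathbf U_0$. Taking the covariance with $W$ shows that this vector is $\Gamma b$.

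**(b)** We have $\mathrm ET^4=3=3(\mu^2+\sigma^2)^2$. On the other hand,
$$\mathrm E(\mu+\sigma W)^4=\mu^4+6\mu^2\sigma^2+4\mu\sigma^3\gamma_3+\sigma^4(3+\gamma_4).$$
Subtracting gives the identity. The inequality follows from $4\mu\sigma^3\le2$ and $\sigma^4\le1$.

**(c)** The quantity $\mathrm EH_r(W_u)$ is the $r$th cumulant of $W_u$. Likewise, $\mathrm{Cov}\{Y_j,H_{r-1}(W_u)\}$ is the joint cumulant of $Y_j$ and $r-1$ copies of $W_u$. By (3), $W_u$ equals $\rho(u)W$ plus a linear form in $\mathbf U$. Cumulants add over independent vectors, and Gaussian cumulants of order at least three vanish. The two quantities therefore equal $\gamma_r\rho(u)^r$ and $(\Gamma b)_j\gamma_r\rho(u)^{r-1}$. ∎

Since $\sigma^2\ge1-2/\pi>1/3$, the proof also gives
$$\tilde\Sigma/3\preceq\mathrm{Cov}(\mathbf Z)\preceq\tilde\Sigma.\tag{10}$$
It shows as well that $W$ and all the $W_u$ are sub-Gaussian with an absolute constant. In particular, $\gamma\le C$.

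### 7.2 | Proof of Theorem 2

Let $k=\max(|B|,1)$. Here $\Gamma$, $b$, $W$ and $\mathbf U$ refer to $\mathbf X$, and $\hat\Gamma$ is the centred sample covariance matrix with divisor $n_0$. By enlarging $C$, each random bound below can be made to fail with probability at most $\exp(-K\ell)$, for any fixed $K$. We use $O(p)$ such bounds, so a large absolute $K$ gives the stated probability.

#### 7.2.1 | The sample covariance matrix

For a fixed unit vector $v$, inequality (9) gives $|v^\top(\hat\Gamma-\Gamma)v|\le C\varepsilon\sqrt k$, except with probability $\exp(-Kk\ell)$. Apply this to a $1/4$-net of the unit sphere on each set of $\min(2k,p)$ coordinates. There are at most $(9p)^{2k}$ points in all. It follows that every principal submatrix of $\hat\Gamma-\Gamma$ of order at most $2k$ has operator norm at most $C\varepsilon\sqrt k$.

Split any vector $\Delta$ into blocks of $k$ coordinates, in decreasing order of magnitude. The norms of the blocks sum to at most $\|\Delta\|+\|\Delta\|_1/\sqrt k$. Hence
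$$|\Delta^\top(\hat\Gamma-\Gamma)\Delta|\le C\varepsilon\sqrt k\,(\|\Delta\|+\|\Delta\|_1/\sqrt k)^2.$$
For $c_1$ small enough, this gives
$$\Delta^\top\hat\Gamma\Delta\ge\frac{\|\Delta\|^2}{12M}\qquad\text{whenever }\|\Delta\|_1\le3\sqrt{2k}\,\|\Delta\|.\tag{11}$$

#### 7.2.2 | The regression error

Let $x$ be the constant 1, or a fixed form $v^\top\tilde{\mathbf X}$ with $\|v\|\le C$ and $v$ supported in $\mathcal I$. For $i\ge2$,
$$\mathrm E|xV|^i\le(C_1\varepsilon^{-3/4})^{i-2}(\mathrm EV^4\,\mathrm Ex^{2i})^{1/2}\le C\,i!\,(C\varepsilon^{-3/4})^{i-2}.$$
By (9), $\overline{xV}$ is within $C(\varepsilon+\varepsilon^{5/4})$ of its mean. Similarly, $\overline{V^2}$ is within $C(\varepsilon+\varepsilon^{1/2})$ of its mean. Averages of linear forms of bounded norm, and of products of two such forms, are within $C\varepsilon$ of their means. Since $|\mathrm E(xe)|\le C\varepsilon$, we obtain
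$$|\overline{xe}|\le C\varepsilon,\qquad\overline{e^2}\le C,\qquad\overline{x^2}\le C.\tag{12}$$

Fix $j\in\mathcal I$. Let $\mathbf x,\mathbf e\in\mathbb R^{n_0}$ be the sample vectors of $\tilde X_j$ and $e$. Let $Q_j$ project onto the orthogonal complement of the constant vector and the sample vectors of $X_i$, $i\in B\setminus\{j\}$. We claim that
$$z_j:=\mathbf x^\top Q_j\mathbf e/n_0\qquad\text{satisfies}\qquad|z_j|\le C\varepsilon.\tag{13}$$

Let $\mathcal L$ be the span of the random variables $\tilde X_i$, $i\in B\setminus\{j\}$. Let $\mathcal L_2$ consist of its elements that are uncorrelated with $W$, $u^\top\mathbf X$, $w^\top\mathbf X$ and $X_j$. Let $\mathcal L_1$ be the orthogonal complement of $\mathcal L_2$ in $\mathcal L$, so that $\dim\mathcal L_1\le4$.

By (3), the elements of $\mathcal L_2$ are linear forms in $\mathbf U$ alone. They are uncorrelated with the $\mathbf U$-parts of $u^\top\mathbf X$, $w^\top\mathbf X$, $X_j$ and the elements of $\mathcal L_1$. Hence $\mathcal L_2$ is a Gaussian space independent of $(e,X_j,\mathcal L_1)$.

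Let $\Pi$ project onto the span of the constant vector and the sample vectors of an orthonormal basis of $\mathcal L_1$. The Gram matrix of these at most five vectors, divided by $n_0$, is within $C\varepsilon$ of the identity. By (12), $\|\Pi\mathbf e\|\le C\varepsilon\sqrt{n_0}$. So $\mathbf e'=(I-\Pi)\mathbf e$ satisfies
$$|\mathbf x^\top\mathbf e'|\le|\mathbf x^\top\mathbf e|+\|\mathbf x\|\,\|\Pi\mathbf e\|\le C\varepsilon n_0.$$
Since $Q_j$ is an orthogonal projection with $Q_j\Pi=0$, we can write
$$Q_j\mathbf e=Q_j\mathbf e'=a\mathbf e'+\mathbf f,\qquad0\le a\le1,\qquad\|\mathbf f\|\le\|\mathbf e\|,$$
where $\mathbf f$ is orthogonal to $\mathbf e'$ and to the range of $\Pi$.

Now condition on $(\mathbf x,\mathbf e,\Pi)$. The sample vectors of an orthonormal basis of $\mathcal L_2$ are still independent standard Gaussian vectors. The law of $Q_j\mathbf e'$ is therefore invariant under all orthogonal maps that fix $\mathbf e'$ and the range of $\Pi$ pointwise. Given its length, $\mathbf f$ is thus uniform on a sphere in a space of dimension at least $n_0-6$.

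A coordinate of a uniform unit vector in $\mathbb R^d$ exceeds $y$ in absolute value with probability at most $2\exp(-dy^2/2)$ (Ball, 1997, Lemma 2.2). Taking $y=C\varepsilon$ gives $|\mathbf x^\top\mathbf f|\le C\varepsilon\|\mathbf x\|\|\mathbf e\|\le C\varepsilon n_0$. This proves (13).

Choose $A_0$ so that (13) gives $\max_j|z_j|\le\lambda/2$. Let $\beta^o$ be the least squares estimate on $B$, with an intercept. Its residual has sample covariance zero with $X_j$ for $j\in B$, and sample covariance $z_j$ with $X_j$ for $j\in\mathcal I\setminus B$. For $j\in B$, the partial regression formula and (11) give
$$|\beta^o_j-\beta_j|=\frac{|z_j|}{\mathbf x^\top Q_j\mathbf x/n_0}\le6M\lambda=h/8.\tag{14}$$

#### 7.2.3 | The iteration

This contraction argument follows Zhang (2013). Let $F=B\triangle B_{i-1}$ and suppose $|F|\le k$, which holds for $i=1$. Put $\Delta=\hat\beta^{(i)}-\beta^o$. Comparing (6) at $\hat\beta^{(i)}$ and at $\beta^o$ gives
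$$\tfrac12\Delta^\top\hat\Gamma\Delta\le\tfrac\lambda2\|\Delta_{B^c}\|_1+\lambda\|\Delta_{B\setminus B_{i-1}}\|_1-\lambda\|\Delta_{(B\cup B_{i-1})^c}\|_1 .$$
Therefore
$$\tfrac12\Delta^\top\hat\Gamma\Delta+\tfrac\lambda2\|\Delta_{(B\cup B_{i-1})^c}\|_1\le\lambda\|\Delta_F\|_1.$$
It follows that $\|\Delta\|_1\le3\|\Delta_{B\cup B_{i-1}}\|_1\le3\sqrt{2k}\,\|\Delta\|$. By (11),
$$\|\Delta\|\le24M\lambda|F|^{1/2}=\tfrac h2|F|^{1/2}.$$
For $i=1$, this and (14) prove part (a).

Under the hypothesis of part (b), $|\beta_j^o|\ge2h$ on $B$. Every $j\in B\triangle B_i$ then has $|\Delta_j|\ge h$, so $|B\triangle B_i|\le|F|/4$. By induction, the symmetric difference is empty after $\lceil\log_2p\rceil$ iterations. ∎

### 7.3 | Proof of Theorem 3

We first analyse the projection routine.

**Lemma 1** *Let $\mathbf X$ be a GMSN vector. Fix $u\ne0$ and $k\ge1$ with $\eta=\varepsilon\sqrt k\le c$. With probability at least $1-\exp(-4k\ell)$, the function $\hat W_u$ produced by the first batch satisfies*
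$$|\hat W_u|\le2(1+|W_u|),\qquad|H_r(\hat W_u)-H_r(W_u)|\le C\eta(1+W_u^8)\quad(r=2,3,4),\tag{15}$$
*and $|\hat\gamma_r(u)-\gamma_r\rho(u)^r|\le C\eta$ for $r=3,4$.*

*Proof.* Use (9) with $y$ a large multiple of $k\ell$. The sample mean and variance of $W_u$ are then within $C\eta$ of 0 and 1. Before clipping, the standardized projection is thus $(1+a_1)W_u+a_2$ with $|a_1|,|a_2|\le C\eta\le1$.

Clipping a number $x$ at $\pm\eta^{-1/4}$ changes it by at most $\eta|x|^5$. So $|\hat W_u-W_u|\le C\eta(1+|W_u|^5)$, and (15) follows.

By (5) and (15), the conditional mean of $H_r(\hat W_u)$ is within $C\eta$ of $\gamma_r\rho(u)^r$. This variable is bounded by $C/\eta$ and has second moment at most $C$. By (9), its average is within $C(\eta+\eta^{-1}\eta^2)$ of its mean. ∎

#### 7.3.1 | Preliminaries

When $S\ne\emptyset$, we may assume $s=|S|$ and $m=\mu$, since this can only decrease the right side of (8). If $L\ge s$, then (7) gives $s^4/(L^3m^8)\le M/(m^6\theta^2)$. The last assertion of the theorem therefore follows from the first.

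Put $t=\min\{s,\max(1,\lfloor L/2\rfloor)\}$. Then $t\ge\min(s,L/3)$, and (7) gives
$$s^4/t^3\le s+27s^4/L^3\le Mm^2/\theta^2+27s^4/L^3.$$

Fix $A$ large enough for the uses of Theorem 2 below, in which $C_1$ depends only on $M$. Take it also large enough that Lemma 1 applies whenever $\lambda^2k\le1$, with error at most $\lambda\sqrt k/4$ in $\hat\gamma_r$.

Let $c_0>0$ be a small constant depending only on $M$. By (4), (8) and the last display, a sufficiently large $C_*$ ensures
$$h\le c_0\min\left(\kappa,\ \frac{\gamma\theta}m,\ \frac{\gamma t^{3/2}}{s^2}\right).\tag{16}$$
When $S=\emptyset$ we need only $h\le c_0\kappa$.

With probability at least $1-\exp(-4\ell)$, all sample variances in batch 0 are within a factor 2 of the true variances. Condition on such a batch. Then $\mathbf X$ is GMSN with the same $\tilde\Sigma$, $\alpha$ and $G$, and with scale matrix $\Lambda=\hat D^{-1}D$. By (10), $\Lambda_{jj}^2\in[1/2,6]$.

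From now on, $\Gamma$, $b$, $W_u$ and $\rho$ refer to $\mathbf X$. The eigenvalues of $\Gamma$ lie in $[1/(6M),6M]$. When $S\neq\emptyset$,
$$b^\top\Gamma b=1,\qquad\|b\|^2\le6M,\qquad|b_j|\ge\frac\theta{\sqrt6\,m}\quad(j\in S).\tag{17}$$

At most $(2p)^k\le\exp(k\ell)$ integer vectors have $\|u\|_1=k$. So Lemma 1 holds for all candidates in Step 1, except with probability $2\exp(-3\ell)$. We use the lemma twice more, and Theorem 2 at most $p+4$ times. Each use is conditional on the batches that determine its input. The total failure probability is at most
$$2\exp(-3\ell)+(p+7)\exp(-4\ell)\le\delta.$$
We work outside these failure events.

#### 7.3.2 | Step 1

Suppose $S\ne\emptyset$. We first exhibit a good candidate. Let $d=\Gamma b$. Since $1=b^\top d_S$, (17) gives $\|d_S\|^2\ge1/(6M)$. So there is a set $F\subseteq S$ of size $t$ with $\|d_F\|^2\ge t/(6Ms)$.

Obtain $u_0$ by rounding the entries of $\sqrt t\,d_F/\|d_F\|$ away from zero. Then
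$$u_0^\top d\ge\sqrt t\,\|d_F\|,\qquad\|u_0\|\le2\sqrt t,\qquad\|u_0\|_1\le2t.$$
If $t=1$, then $\|u_0\|_1=1$. Thus $\|u_0\|_1\le L$ in all cases, and
$$\rho(u_0)=\frac{u_0^\top d}{(u_0^\top\Gamma u_0)^{1/2}}\ge\frac{(t/s)^{1/2}}{12M}.$$

Let $J(u)=\max_{r=3,4}|\gamma_r\rho(u)^r|$, so that $J(u)\ge\gamma\rho(u)^4$. Then $J(u_0)\ge c\gamma t^2/s^2$, while (16) gives $\lambda\sqrt{2t}\le c_0\gamma t^2/s^2$. For small $c_0$, it follows that $u_0$ is a candidate and that $4\lambda\|u_0\|_1^{1/2}\le J(u_0)$.

The criterion of Step 1 lies between $J(u)-2\lambda\|u\|_1^{1/2}$ and $J(u)$. Hence $J(u_1)\ge J(u_0)/2\ge\lambda$. If $|\rho(u_1)|$ were below $\rho(u_0)/2$, we would have $J(u_1)\le J(u_0)/8$. Therefore
$$|\rho(u_1)|\ge\frac{(t/s)^{1/2}}{24M}.\tag{18}$$

#### 7.3.3 | Step 2

Consider a round with input $u$. Condition on all earlier batches and on the first batch of its pair. For each $r\in\{3,4\}$, we apply Theorem 2 with
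$$R=V=H_{r-1}(\hat W_u),\qquad\beta=\gamma_r\rho(u)^{r-1}b,\qquad w=-\beta.$$
Clipping gives $|V|\le C\varepsilon^{-3/4}$, (15) gives $\mathrm EV^4\le C$, and (17) gives $\|w\|\le C$. By (5) and (15),
$$|\mathrm E(e\,v^\top\tilde{\mathbf X})|=\left|\mathrm E\big[\{H_{r-1}(\hat W_u)-H_{r-1}(W_u)\}\,v^\top\tilde{\mathbf X}\big]\right|\le C\varepsilon\|v\|.$$
Also, $\max(|S|,1)\varepsilon^2\le c_1$ by (16). So the theorem holds for both values of $r$, and in particular for the selected one.

If $S=\emptyset$, then $\beta=0$, and Theorem 2(a) gives $u_2=0$. Hence $\hat S=\emptyset$.

Suppose $S\ne\emptyset$. Whenever $J(u)\ge\lambda$, the selected $r$ satisfies
$$|\gamma_r\rho(u)^r|\ge J(u)-\lambda/2\ge J(u)/2.$$
The corresponding coefficient vector is then
$$\beta=ab,\qquad\text{with }|a|\ge\gamma|\rho(u)|^3/2.\tag{19}$$

In round 1, (18) and (19) give $|a|\ge c\gamma(t/s)^{3/2}$. Write $\|v\|_\Gamma^2=v^\top\Gamma v$. Theorem 2(a) and (16) give
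$$\|u_2-ab\|_\Gamma\le\sqrt{6Ms}\,h\le\sqrt{6M}\,c_0\gamma(t/s)^{3/2}\le|a|/3.$$
Since $\|b\|_\Gamma=1$, we have $u_2\ne0$ and
$$|\rho(u_2)|=\frac{|u_2^\top\Gamma b|}{\|u_2\|_\Gamma}\ge\frac{2|a|/3}{4|a|/3}=\frac12.$$

In round 2, $J(u_2)\ge\gamma/16\ge\lambda$, so (19) gives $|a|\ge\gamma/16$. By (17) and (16),
$$\min_{j\in S}|\beta_j|\ge\frac{\gamma\theta}{16\sqrt6\,m}\ge3h.$$
Theorem 2(b) now gives $\hat S=S$.

#### 7.3.4 | Step 3

Let $j\notin S$. The skewing factor in (1) does not involve the $j$th variable, so its conditional law given the others is the same as in the Gaussian case. Thus $X_j$ follows a linear regression on $\mathbf X_{-j}$ with an independent error and coefficients
$$\beta_i=-\frac{\Lambda_{jj}\,\omega_{ji}}{\Lambda_{ii}\,\omega_{jj}},\qquad i\ne j.$$
By (2), the support of $\beta$ is the neighborhood of $j$. By (7), it has at most $M^2/\kappa^2$ elements. The non-zero coefficients are at least $\kappa/(\sqrt{12}M)\ge3h$ in absolute value, and $\|\beta\|\le C$.

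Apply Theorem 2 with $V=0$ and $w=\iota_j-\beta$, for all $j\notin S$, conditionally on batch 0 only. Every one of these neighborhoods is selected exactly. Together with $\hat S=S$, this gives $\hat{\mathcal E}_L=\mathcal E$. ∎

### 7.4 | Proof of Corollary 4

Let $j\in S$ and $\chi=(\Omega\mathbf Z)_j/\omega_{jj}$. Given $\mathbf Z_{-j}$, the density of $\chi$ is proportional to $\phi(x\sqrt{\omega_{jj}})\,G(y+\alpha_jx)$, where $y$ depends on $\mathbf Z_{-j}$. Thus $g_j$ is a positive multiple of
$$\int_0^\infty x\,\phi(x\sqrt{\omega_{jj}})\{G(y+\alpha_jx)-G(y-\alpha_jx)\}\,dx.$$
Since $G$ is non-decreasing, $\alpha_jg_j\ge0$.

We have $\omega_{jj}\ge1$, because $\tilde\Sigma$ is a correlation matrix. Hence
$$\mathrm E|g_j|=|\mathrm E\chi|=|\nu_j|/\omega_{jj}\le|\nu_j|,\qquad\mathrm Eg_j^4\le\mathrm E\chi^4=3/\omega_{jj}^2\le3.$$
Hölder's inequality gives
$$\tau^2\le\mathrm Eg_j^2\le(\mathrm E|g_j|)^{2/3}(\mathrm Eg_j^4)^{1/3}\le3^{1/3}|\nu_j|^{2/3}.$$
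So we may take $\theta=\tau^3/\sqrt3$. By (7), $|S|\le M/\theta^2$, and $\mu\ge\theta/\sqrt M$ when $S\ne\emptyset$. The last two terms in (8), with $L=1$, are therefore bounded in terms of $M$ and $\tau$. ∎

### 7.5 | Proof of Theorem 5

We construct a skewing function that makes $W$ very close to normal.

**Lemma 2** *For $0<m\le m_0$ there is a smooth skewing distribution function $G$, with $|(\log G)''|\le Cm^2$, that has the following property. If $T$ has density $2\phi G$, then $\mathrm ET=m$, and the standardized variable $W$ has density $q\phi$, where*
$$q\ge\frac14,\qquad q=1+\sum_{k\ge4}q_k\frac{H_k}{\sqrt{k!}},\qquad\sum_{k\ge4}kq_k^2\le Cm^8.$$

*Proof.* Let $\sigma^2=1-m^2\ge1/2$ and $a=m/\sigma^2$. Let $\varphi_\pm$ be the density of $N(\pm m,\sigma^2)$, and define
$$G_0(x)=\frac{\varphi_+(x)}{\varphi_+(x)+\varphi_-(x)}=\frac1{1+e^{-2ax}},\qquad\Psi=\frac{2\phi}{\varphi_++\varphi_-}.$$
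Then $2\phi G_0=\Psi\varphi_+$, and
$$\log\Psi(x)=\log\sigma+\frac{ma}2+\frac{\sigma^2(ax)^2}2-\log\cosh(ax).$$
We have $0\le\log\Psi(0)\le Cm^4$. Since $0\le\log\cosh y\le|y|$, it follows that $e^{-1}\le\Psi(x)\le Ce^{m^2x^2}$. Moreover,
$$|(\log\Psi)'(x)|=|a(m-a)x+a(ax-\tanh ax)|\le Cm^4(|x|+|x|^3).$$
Consequently,
$$|\Psi(x)-1|+|\Psi'(x)|\le Cm^4(1+x^4)e^{m^2x^2}.\tag{20}$$

We now correct the first and third moments. Fix smooth odd functions $\psi_1,\psi_3$, supported in $[-1,1]$, such that
$$\int2\phi(x)\psi_i(x)x^j\,dx=1(i=j),\qquad i,j\in\{1,3\}.$$
They exist because $x\phi(x)$ and $x^3\phi(x)$ are linearly independent on $(0,1)$. Put
$$a_j=\int x^j\{1-\Psi(x)\}\varphi_+(x)\,dx,\qquad G=G_0+a_1\psi_1+a_3\psi_3.$$
By (20), $|a_j|\le Cm^4$, while $G_0'\ge cm$ on $[-1,1]$. For small $m_0$, the function $G$ is therefore increasing. It is a distribution function and satisfies $G(x)+G(-x)=1$.

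The bound on $(\log G)''$ follows from $|(\log G_0)''|\le a^2$. Indeed, on $[-1,1]$ the function $G_0$ is bounded away from zero, and the correction is $O(m^4)$ together with its first two derivatives.

By construction, $2\phi G$ and $\varphi_+$ have the same first and third moments. Both have second moment one. Hence $\mathrm ET=m$, and the Hermite coefficients of $q$ of orders 1, 2 and 3 vanish. Finally,
$$q(w)=\left\{\Psi+\frac{2\phi\,(a_1\psi_1+a_3\psi_3)}{\varphi_+}\right\}(m+\sigma w).$$
The second term and its derivative are uniformly $O(m^4)$. So $q\ge e^{-1}-Cm^4\ge1/4$, and (20) gives $\sum kq_k^2=\int(q')^2\phi\le Cm^8$. ∎

For a unit vector $v$, let $P_v$ have density $\phi_p(y;0,I)\,q(v^\top y)$. Under $P_v$, the variable $m+\sigma v^\top\mathbf Y$ has density $2\phi G$, and the component of $\mathbf Y$ orthogonal to $v$ is an independent standard Gaussian. So $P_v$ has the form (1) with
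$$\xi=-\frac m\sigma v,\qquad\Sigma=I+\frac{m^2}{\sigma^2}vv^\top,\qquad\alpha=\sigma Dv.$$
Since $\Sigma^{-1}=I-m^2vv^\top$, the graph is the clique on the support of $v$, and Condition 2 is vacuous. The eigenvalues of $\tilde\Sigma$ lie in $[\sigma^2,\sigma^{-2}]\subseteq[1/2,2]$. Also $\mu=m$ and $\nu=m\sigma Dv$, so
$$|\nu_j|\ge m|v_j|/\sqrt2.\tag{21}$$

Under $N_p(0,I)$, unit vectors $v,v'$ satisfy
$$\mathrm E\{H_k(v^\top\mathbf Y)H_i(v'^\top\mathbf Y)\}=1(k=i)\,k!\,(v^\top v')^k.\tag{22}$$
Bound the Kullback–Leibler divergence by the $\chi^2$ divergence and use $q\ge1/4$. For $v^\top v'\ge0$ this gives
$$\mathrm{KL}(P_v\|P_{v'})\le8\sum_kq_k^2\{1-(v^\top v')^k\}\le Cm^8(1-v^\top v').\tag{23}$$

We use Fano's inequality in the following form. Suppose $p-1$ distributions have distinct graphs, and each has divergence at most $K_0$ from one fixed distribution. Then every estimator has error probability at least
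$$1-\frac{nK_0+\log2}{\log(p-1)}$$
under one of them. For $p\ge17$, this is at least $1/2$ when $nK_0\le\frac14\log(p-1)$.

For the skewness term, let $x^2=2\theta^2/m^2\le1/2$, with $x>0$, and set
$$v^{(k)}=(1-x^2)^{1/2}\iota_1+x\,\iota_k,\qquad k=2,\dots,p.\tag{24}$$
By (21), each $P_{v^{(k)}}$ belongs to the class, and its only edge is $(1,k)$. By (23), the pairwise divergences are at most $Cm^8x^2=2Cm^6\theta^2$. The error probability is therefore at least $1/2$ when $n\le cm^{-6}\theta^{-2}\log p$.

For the Gaussian term, which is known (Wang et al., 2010), take $N_p\{0,I+\kappa(\iota_1\iota_k^\top+\iota_k\iota_1^\top)\}$ for $k=2,\dots,p$. Each belongs to the class and has the single edge $(1,k)$, with $|\omega_{1k}|=\kappa/(1-\kappa^2)$. Its divergence from $N_p(0,I)$ is $-\frac12\log(1-\kappa^2)\le\kappa^2$. The error probability is at least $1/2$ when $n\le c\kappa^{-2}\log p$.

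A sum of two terms is at most twice the larger, so the theorem follows. ∎

### 7.6 | Proof of Theorem 6

We use the hidden-direction construction of Diakonikolas et al. (2017) and the Hermite expansion of its likelihood ratio, as in Mao and Wein (2021).

Choose a set of $s$ coordinates uniformly at random. Let $v$ equal $s^{-1/2}$ on this set and zero elsewhere. By (21) and $2s\theta^2\le m^2$, the distribution $P_v$ belongs to the class. Let $\bar P=\mathrm E_vP_v^{\otimes n}$.

Let $d\le(\zeta/2)L\log p$, and let $\mathcal R_d$ be the orthogonal projection of $d\bar P/dQ$ onto the polynomials of degree at most $d$ in $L^2(Q)$. For such a polynomial $f$, the Cauchy–Schwarz inequality gives
$$(\mathrm E_{\bar P}f-\mathrm E_Qf)^2\le(\mathrm E_Q\mathcal R_d^2-1)\,\mathrm{Var}_Q(f).\tag{25}$$

Let $O$ be the size of the intersection of two independent supports, so that the corresponding vectors have inner product $O/s$. Expand each of the $n$ factors of the likelihood ratio in Hermite polynomials, and use (22). This gives $\mathrm E_Q\mathcal R_d^2=\mathrm E\,\Xi(O)$, where $\Xi(o)$ is the sum of the coefficients of $z^0,\dots,z^d$ in
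$$\Big\{1+\sum_{k\ge4}q_k^2(oz/s)^k\Big\}^n.$$
All these coefficients are non-negative. For any $z\in(0,1]$, Lemma 2 and the bound on $n$ therefore give, for small $c_2$,
$$\Xi(o)\le z^{-d}\exp\{Cnm^8(oz/s)^4\}\le z^{-d}\exp\left\{\frac\zeta2\,\frac{(oz)^4}{L^3}\log p\right\}.$$
For $o\ge1$, take $z=\min(1,L/o)$. Then $(oz)^4/L^3\le o$ and $z^{-d}\le\exp(do/L)\le p^{\zeta o/2}$. Thus $\Xi(o)\le p^{\zeta o}$, and this also holds for $o=0$.

Finally, $\mathrm E\binom Ok\le\binom sk(s/p)^k$, so
$$\mathrm Ep^{\zeta O}=\sum_k(p^\zeta-1)^k\,\mathrm E\binom Ok\le\exp(p^{\zeta}s^2/p)\le\exp(p^{-\zeta})\le1+2p^{-\zeta}.$$
Substituting in (25) completes the proof. ∎

### 7.7 | Proof of Theorem 7

**(a)** Condition on batch 0 as in Section 7.3.1. Then $\mathbf X^*=\Lambda R\mathbf Z$. The joint density of $(R,R\mathbf Z)$ at $(r,z)\in\{-1,1\}\times\mathbb R^p$ is $\phi_p(z;0,\tilde\Sigma)\,G(r\alpha^\top z)$. Hence $\mathbf X^*\sim N_p(0,\Lambda\tilde\Sigma\Lambda)$. Moreover, $R$ can be represented as a function of $\alpha^\top\Lambda^{-1}\mathbf X^*$ and an independent uniform variable.

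The population regression coefficient of $R$ on $\mathbf X^*$ is
$$\beta=(\Lambda\tilde\Sigma\Lambda)^{-1}\Lambda\,\mathrm E\mathbf Z=\Lambda^{-1}\nu.$$
Its support is $S$, its non-zero entries are at least $\theta/\sqrt6$ in absolute value, and $\|\beta\|\le C$. By (7), $|S|\le M/\theta^2$.

For large $C_*$ we have $h\le c_0\min(\kappa,\theta)$. Theorem 2, with $V=R$ and $w=-\beta$, then gives $\hat S=S$. Section 7.3.4 applies unchanged, and the total failure probability is at most $(p+2)\exp(-4\ell)\le\delta$.

**(b)** The Gaussian family in Section 7.5 has $\xi=0$ and $D=I$, which gives the term in $\kappa$.

For the other term, take $G$ from Lemma 2 and the distributions $P^0_v=\mathrm{GMSN}(0,I,v,G)$, with $v$ as in (24). They have $\mu=m$ and $\nu=mv$, so they belong to the class, and their graphs are distinct. By Taylor's theorem,
$$\mathrm{KL}(P^0_v\|P^0_{v'})\le\mathrm E_{P^0_v}\{(\log G)'(v^\top\mathbf Y)\,(v-v')^\top\mathbf Y\}+Cm^2\|v-v'\|^2.$$
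The expectation equals $2\int\phi_p(y;0,I)\,G'(v^\top y)\,(v-v')^\top y\,dy$, which is zero because $G'$ is even. For distinct vectors in (24), $\|v-v'\|^2=4\theta^2/m^2$, so the divergence is at most $C\theta^2$. Fano's inequality gives the result as in Section 7.5. ∎
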